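\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\og}{\overline{\gamma}}

\title{A Short Proof of the Attenuation Guarantee for\\ Online Robust Control of Nonlinear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider receding horizon control of a nonlinear system whose adversarial costs and disturbances can be previewed for $M$ steps. Muthirayan and Khargonekar showed that the total cost is at most $\gamma_c$ times the disturbance energy, plus a constant when the system is known and plus estimation terms when it is not. We prove both statements from one scalar recursion and one telescoping sum. The argument allows approximately optimal plans, so the unknown system is an immediate consequence and needs no convexity or sensitivity analysis. It also gives a stronger result. If $\rho$ is the ratio of the two constants that bound the cost-to-go in terms of the state, the required preview drops from $M>\rho^2+1$ to $M>\rho\ln\rho+1$, and the attenuation level is at most $\gamma_c/M$.
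\end{abstract}

\section{Introduction}

This note concerns how well a controller with a short preview can attenuate disturbances. Following Muthirayan and Khargonekar \cite{MK}, we measure a controller that incurs costs $c_t(x_t,u_t)$ under disturbances $w_t$ by
\[
R^p_T(\gamma)=\Big(\sum_{t=1}^T c_t(x_t,u_t)-\gamma\sum_{t=1}^T\norm{w_t}^2\Big)_+ .
\]
If this quantity stays bounded as $T$ grows, the controller achieves the attenuation level $\gamma$.

The main result of \cite{MK} is a guarantee for the Receding Horizon Controller (RHC) with preview $M$. Suppose that each stage cost is at least $\ua\sigma(x)$, and that the optimal cost-to-go is at most $\oa\sigma(x)$ plus $\og$ times the disturbance energy ahead. Put $\rho=\oa/\ua$ and let $M>\rho^2+1$. Then, for an explicit $\gamma_c$ and all $\gamma\ge\gamma_c$,
\[
R^p_T(\gamma)=
\begin{cases}
\mathcal O(1) & \text{for a known system \cite[Theorem 1]{MK}},\\
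\mathcal O(N)+\mathcal O(1)+\mathcal O((T-N+1)g(N)) & \text{for an unknown system \cite[Theorem 2]{MK}}.
\end{cases}
\]
Here $N$ is the length of an initial estimation phase and $g(N)$ bounds the resulting parameter error.

The proof in \cite{MK} takes five lemmas. It derives a drift inequality for the value function, unrolls it by induction into a bound on each stage cost, and regroups the sum of these bounds. For the unknown system it shows that the minimizer is Lipschitz in the parameter, and then repeats the earlier steps with error terms.

\subsection{Contribution}

We replace the five lemmas by one, whose proof is a few lines (Appendix A). The idea is to walk along what remains of the previous plan while tracking a residual: the current optimal value, less the cost already passed and the disturbance allowance still ahead. The hypotheses force each step to use up at least a fraction $1/\rho$ of this residual. So it contracts, and its final value telescopes over time into the total cost.

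For the known system this gives $R^p_T(\gamma)=\mathcal O(1)$ for all $\gamma\ge\gamma_*$ whenever $\eta<1$, where
\begin{equation}\label{eq:constants}
q=1-\frac1\rho,\qquad \eta=\rho\,q^{M-1},\qquad \gamma_*=\frac{\rho\,\og}{1-\eta}.
\end{equation}
The condition $M>\rho^2+1$ implies both $\eta<1$ and $\gamma_*\le\gamma_c/M$, so the original theorem follows with its own constants.

For the unknown system we observe that a plan which is optimal for the estimated model is nearly optimal for the true one. The known system result already allows such plans, and no second analysis is needed.

No result from \cite{MK} or elsewhere is used in the proofs. An appendix of \cite{MK} also studies a different, min-max controller without disturbance preview, which we do not treat.

\subsection{Notations}

The Euclidean norm is $\norm{\cdot}$, and $(z)_+=\max\{z,0\}$. Empty sums are zero and $0^0=1$. We abbreviate the cost incurred at time $t$ and the allowance for the disturbance at time $k$ by
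\[
C_t=c_t(x_t,u_t),\qquad e_k=\og\norm{w_k}^2 .
\]

\section{Preliminaries}

The system is
\[
x_{t+1}=f(x_t,u_t,w_t;\theta),\qquad t\ge1,
\]
with $f$ continuous and $x_t\in\mathbb R^n$. At time $t$ the controller sees $x_t$, together with $c_k$ and $w_k$ for $t\le k\le t+M-1$, where $M\ge2$. All our estimates are pathwise, so we fix the sequences $(c_t)$ and $(w_t)$.

Let $\mathcal U$ be a nonempty compact set of inputs. A \emph{plan} of length $h$ from state $x$ at time $s$ is a sequence $U=(\tilde u_s,\dots,\tilde u_{s+h-1})\in\mathcal U^h$. Its cost under a parameter $\vartheta$ is
\[
J^s_h(x,U;\vartheta)=\sum_{k=s}^{s+h-1}c_k(\tilde x_k,\tilde u_k),\qquad
\tilde x_s=x,\quad \tilde x_{k+1}=f(\tilde x_k,\tilde u_k,w_k;\vartheta).
\]
The optimal cost-to-go of the true system is $V^s_h(x)=\min_U J^s_h(x,U;\theta)$. Under the assumptions below the minimum exists, by continuity and compactness.

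\begin{assumption}[Disturbance]\label{as:w}
$\norm{w_t}\le w_c$ for all $t$.
\end{assumption}

\begin{assumption}[Cost Function]\label{as:c}
Each $c_t$ is continuous, and $c_t(x,u)\ge\ua\sigma(x)$ for a constant $\ua>0$ and a function $\sigma\ge0$.
\end{assumption}

\begin{assumption}[Cost-to-go]\label{as:V}
There are constants $\oa\ge\ua$ and $\og\ge0$ such that, for all $s$, all $x$ and $2\le h\le M$,
\[
V^s_h(x)\le\oa\sigma(x)+\sum_{k=s}^{s+h-2}e_k .
\]
\end{assumption}

Assumption \ref{as:V} is the standing hypothesis of \cite[Section 5]{MK}, whose proofs also apply it to horizons shorter than $M$. Appendix C shows that the theorems of \cite{MK} still follow if the bound is assumed only for $h=M$, or with one more disturbance term. It also covers $\oa<\ua$. Throughout, $\rho=\oa/\ua\ge1$, and $q,\eta,\gamma_*$ are given by \eqref{eq:constants}.

\section{Related Works}

{\it Online Robust Control}: The problem and the two controllers are those of \cite{MK}. The drift inequality there comes from selecting a predicted state at which $\sigma$ is small, a device found in Grimm et al.\ \cite{GMTT}. Muthirayan, Kalathil and Khargonekar \cite{MKK} later used this technique for linear systems and a modified controller that replans every $M/2$ steps. In our notation, they obtain the level $(2\rho+\mathcal O(1/M))\og$ for $M>4\rho^3$.

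{\it Receding Horizon Control without Disturbances}: Our argument owes its ingredients to this literature. Summing a relaxed Bellman inequality along the closed loop is the method of Lincoln and Rantzer \cite{LR} and Gr\"une and Rantzer \cite{GR}. These papers also obtain geometric rates from a bound on the value function by a multiple of the stage cost. Gr\"une \cite{G} compares the new optimum with every truncation of the previous plan and makes these comparisons constraints of a linear program. Gr\"une et al.\ \cite[Lemma 3.3 and Theorem 5.4]{GPSW} solve that program in closed form. With a constant bound $\rho$, their performance index is positive exactly when $\eta<1$, so this threshold is theirs. Reble and Allg\"ower \cite{RA} treat the continuous-time analogue by an integral comparison argument, of which our recursion is a discrete relative. What we add is a residual that includes the disturbance allowance. It turns the comparisons into a single contraction that handles time-varying costs, disturbances and inexact plans together.

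{\it Model Error}: The analysis of the unknown system in \cite{MK} relies on Lipschitz dependence of minimizers \cite{QZ}. For quadratic costs, Moldenhauer et al.\ \cite{MWPNG} avoid regularity of the optimal inputs by using continuity of the value function. We use only the comparison of two objectives at their minimizers, a standard first step in perturbation analysis \cite{BS}.

\section{Online Robust Controller: Algorithms}

We recall the two controllers of \cite{MK}. Ties between minimizers may be broken arbitrarily.

\subsection{System is known}

At each time $t$ the RHC chooses a plan $U_t\in\mathcal U^M$ that minimizes $J^t_M(x_t,\cdot\,;\theta)$, and applies its first input as $u_t$.

\subsection{System is unknown}

For $t<N$ the controller applies the inputs of an estimation procedure, which returns $\hat\theta$ with $\norm{\hat\theta-\theta}\le g(N)$. For $t\ge N$ it chooses a plan $U_t\in\mathcal U^M$ that minimizes $J^t_M(x_t,\cdot\,;\hat\theta)$, and applies its first input.

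\subsubsection{Discussion}

However a plan was computed, we evaluate it on the \emph{true} system and write
\[
J_t=J^t_M(x_t,U_t;\theta).
\]
The first term of this sum is $C_t$, so $J_t\ge C_t$. The first step of the plan also leads exactly to $x_{t+1}$. The analysis needs just one further property of the controller.

\begin{definition}
A controller is \emph{$\delta$-optimal}, for $\delta\ge0$, if at every time $t$ it applies the first input of a plan $U_t\in\mathcal U^M$ with $J_t\le V^t_M(x_t)+\delta$.
\end{definition}

The RHC for a known system is $0$-optimal.

\section{Analysis and Results}

We begin with $\delta$-optimal controllers, which include the RHC for a known system, and then deduce the result for an unknown system.

\subsection{Analysis for Known System Case}

The following lemma compares the optimal value at time $t$ with the cost of the previous plan.

\begin{lemma}\label{lem:step}
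Suppose Assumptions \ref{as:c} and \ref{as:V} hold, $t\ge2$, and $u_{t-1}$ is the first input of a plan $U_{t-1}\in\mathcal U^M$. Then
\begin{equation}\label{eq:step}
C_{t-1}+V^t_M(x_t)-J_{t-1}\le\eta\,C_t+\sum_{j=0}^{M-2}q^{M-2-j}e_{t+j}.
\end{equation}
\end{lemma}

The proof is in Appendix A. The previous plan is arbitrary here. Both sides of \eqref{eq:step} contain an incurred cost, so the inequality can be summed directly, with no bound on individual stage costs.

To compare with \cite{MK}, recall that the level obtained there is
\begin{equation}\label{eq:gc}
\gamma_c=\frac{b\,((M-1)(1-a)+1)}{(1-a)^2},\qquad b=\og\Big(\frac{\ua}{\oa}+1\Big),
\end{equation}
for any $a$ and $\tilde\epsilon$ such that
\begin{equation}\label{eq:a}
1-\frac{\tilde\epsilon}{\oa}\le a<1,\qquad 0<\tilde\epsilon<\ua-\frac{\oa^2}{(M-1)\ua}.
\end{equation}

\begin{theorem}\label{thm:known}
Suppose Assumptions \ref{as:w}--\ref{as:V} hold.
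\begin{enumerate}
\item[(i)] If $\eta<1$, then every $\delta$-optimal controller satisfies, for all $T\ge1$ and $\gamma\ge\gamma_*$,
\[
R^p_T(\gamma)\le\frac{\oa\sigma(x_1)+2M\rho\,\og w_c^2+T\delta}{1-\eta}.
\]
\item[(ii)] If $M>\rho^2+1$, then $\eta<1$, and $\gamma_c\ge M\gamma_*$ for every choice in \eqref{eq:a}.
\end{enumerate}
In particular, when $M>\rho^2+1$, the RHC for a known system has $R^p_T(\gamma)=\mathcal O(1)$ for all $\gamma\ge\gamma_c$.
\end{theorem}

The proof is in Appendix B, and the last assertion is Theorem 1 of \cite{MK}. Since $\eta\le\rho e^{-(M-1)/\rho}$, part (i) already applies when $M>\rho\ln\rho+1$. Moreover $\gamma_*\le2\rho\og$ once $M\ge\rho\ln(2\rho)+1$, and $\gamma_*$ tends to $\rho\og$ as $M\to\infty$. The level $\gamma_c$, by contrast, grows at least linearly in $M$.

\subsection{Analysis for Unknown System Case}

We keep the following part of \cite[Assumption 3]{MK}.

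\begin{assumption}[System and Cost]\label{as:sys}
\leavevmode
\begin{enumerate}
\item[(a)] The cost is time invariant.
\item[(b)] The system is BIBO stable, meaning that bounded inputs and disturbances give bounded states. The estimation inputs are bounded uniformly in $N$.
\item[(c)] The parameters $\theta$ and $\hat\theta$ lie in a set $\Theta$, and $f(\cdot\,;\vartheta)$ is continuous for each $\vartheta\in\Theta$.
\item[(d)] There is a constant $L$ such that the difference $\Delta(\vartheta)=J^t_M(x_t,U;\vartheta)-J^t_M(x_t,\tilde U;\vartheta)$ satisfies
\[
\Delta(\theta)-\Delta(\vartheta)\le L\norm{U-\tilde U}\norm{\theta-\vartheta}
\]
at every time $t$, for all $U,\tilde U\in\mathcal U^M$ and $\vartheta\in\Theta$.
\end{enumerate}
\end{assumption}

Condition (d) is item (viii) of that assumption, with its definition written out. Items (iii), (vi) and (vii), which include convexity and strong convexity of the cost, are not needed. Let $D$ be the diameter of $\mathcal U^M$.

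\begin{theorem}\label{thm:unknown}
Suppose Assumptions \ref{as:w}--\ref{as:sys} hold and $\eta<1$. There is a constant $B$, independent of $N$ and $T$, such that the two-phase controller satisfies, for $1\le N\le T$ and $\gamma\ge\gamma_*$,
\[
R^p_T(\gamma)\le(N-1)B+\frac{\rho B+2M\rho\,\og w_c^2+(T-N+1)\,LD\,g(N)}{1-\eta}.
\]
In particular, when $M>\rho^2+1$, we have $R^p_T(\gamma)\le\mathcal O(N)+\mathcal O(1)+\mathcal O((T-N+1)g(N))$ for all $\gamma\ge\gamma_c$.
\end{theorem}

\noindent{\em Proof}: Let $t\ge N$. In (d), take $U=U_t$ and let $\tilde U$ be an optimal plan for the true system. Then $\Delta(\hat\theta)\le0$, because $U_t$ is optimal for $\hat\theta$. Hence
\[
J_t-V^t_M(x_t)=\Delta(\theta)\le LD\,g(N),
\]
and from time $N$ on the controller is $\delta$-optimal with $\delta=LD\,g(N)$.

By (b), the pairs $(x_t,u_t)$ with $t\le N$ lie in a compact set that does not depend on $N$ or $T$. By (a) and continuity, $C_t\le B$ for these $t$. Thus the estimation phase costs at most $(N-1)B$, and $\oa\sigma(x_N)\le\rho C_N\le\rho B$. Applying Theorem \ref{thm:known}(i) to the times $N,\dots,T$ gives the bound. The last assertion follows from Theorem \ref{thm:known}(ii). $\blacksquare$

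\medskip
The last assertion is Theorem 2 of \cite{MK}. Model error enters only through the number $\delta$, so the same bound covers any other source of suboptimality in the plans, such as an inexact solver.

\begin{thebibliography}{99}

\bibitem{BS} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{GMTT} G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. \emph{IEEE Transactions on Automatic Control}, 50(5):546--558, 2005.

\bibitem{G} L.~Gr\"une. Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems. \emph{SIAM Journal on Control and Optimization}, 48(2):1206--1228, 2009.

\bibitem{GPSW} L.~Gr\"une, J.~Pannek, M.~Seehafer, and K.~Worthmann. Analysis of unconstrained nonlinear MPC schemes with time varying control horizon. arXiv:1006.2529, 2010.

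\bibitem{GR} L.~Gr\"une and A.~Rantzer. On the infinite horizon performance of receding horizon controllers. \emph{IEEE Transactions on Automatic Control}, 53(9):2100--2111, 2008.

\bibitem{LR} B.~Lincoln and A.~Rantzer. Relaxing dynamic programming. \emph{IEEE Transactions on Automatic Control}, 51(8):1249--1260, 2006.

\bibitem{MWPNG} R.~H. Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c, and M.~Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality. arXiv:2604.08521, 2026.

\bibitem{MKK} D.~Muthirayan, D.~Kalathil, and P.~P. Khargonekar. Online robust control of linear dynamical systems with limited prediction. arXiv:2111.15063, 2021.

\bibitem{MK} D.~Muthirayan and P.~P. Khargonekar. Online learning robust control of nonlinear dynamical systems. arXiv:2106.04092, 2021.

\bibitem{QZ} M.~Quincampoix and N.~Zlateva. Parameterized minimax problem: on Lipschitz-like dependence of the solution with respect to the parameter. \emph{SIAM Journal on Optimization}, 19(3):1250--1269, 2008.

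\bibitem{RA} M.~Reble and F.~Allg\"ower. Unconstrained model predictive control and suboptimality estimates for nonlinear continuous-time systems. \emph{Automatica}, 48(8):1812--1817, 2012.

\end{thebibliography}

\section*{Appendix A: Proof of Lemma \ref{lem:step}}

After its first step, the plan $U_{t-1}$ visits states $y_0=x_t,y_1,\dots,y_{M-2}$ of the true system at times $t,\dots,t+M-2$. Let $\ell_0,\dots,\ell_{M-2}$ be its stage costs at these times, so that their sum is $J_{t-1}-C_{t-1}$. Define the residual
\[
r_j=V^t_M(x_t)-\sum_{i=0}^{j-1}\ell_i-\sum_{k=t+j}^{t+M-2}e_k,\qquad 0\le j\le M-1 .
\]
Let $j\le M-2$. One candidate at time $t$ is to follow the old plan to $y_j$ and continue optimally from there, so $V^t_M(x_t)\le\sum_{i<j}\ell_i+V^{t+j}_{M-j}(y_j)$. Assumptions \ref{as:V} and \ref{as:c} then give
\begin{equation}\label{eq:splice}
r_j\le\oa\sigma(y_j)\le\rho\,\ell_j ,
\end{equation}
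and therefore
\begin{equation}\label{eq:rec}
r_{j+1}=r_j-\ell_j+e_{t+j}\le q\,r_j+e_{t+j}.
\end{equation}
Since $q\ge0$, iterating yields
\[
r_{M-1}\le q^{M-1}r_0+\sum_{j=0}^{M-2}q^{M-2-j}e_{t+j}.
\]
Now $r_{M-1}=C_{t-1}+V^t_M(x_t)-J_{t-1}$ and $r_0\le\oa\sigma(x_t)\le\rho C_t$, which proves \eqref{eq:step}. $\blacksquare$

\section*{Appendix B: Proof of Theorem \ref{thm:known}}

(i) Use $V^t_M(x_t)\ge J_t-\delta$ in \eqref{eq:step} and sum over $t=2,\dots,T$. The terms $J_t-J_{t-1}$ telescope, and each $e_k$ receives total weight at most $1+q+q^2+\dots=\rho$. Hence
\[
\sum_{t=1}^{T-1}C_t+J_T-J_1\le\eta\sum_{t=1}^TC_t+\rho\sum_{k=2}^{T+M-2}e_k+(T-1)\delta .
\]
We have $J_T\ge C_T$ and $J_1\le\oa\sigma(x_1)+(M-1)\og w_c^2+\delta$. The terms $e_k$ with $k>T$ add up to at most $(M-2)\og w_c^2$. So
\[
(1-\eta)\sum_{t=1}^TC_t\le\rho\,\og\sum_{t=1}^T\norm{w_t}^2+\oa\sigma(x_1)+2M\rho\,\og w_c^2+T\delta ,
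\]
and dividing by $1-\eta$ proves (i).

(ii) From $q\le e^{-1/\rho}$ and $e^{-z}\le1/z$ for $z>0$, we get $\eta\le\rho^2/(M-1)<1$. By \eqref{eq:a},
\[
0<1-a<\frac1\rho\Big(1-\frac{\rho^2}{M-1}\Big)\le\frac{1-\eta}{\rho}\le1 .
\]
Since $b\ge\og$, formula \eqref{eq:gc} gives
\[
\gamma_c=\frac{b}{1-a}\Big(M-1+\frac1{1-a}\Big)\ge\frac{M\og}{1-a}\ge M\gamma_* .\quad\blacksquare
\]

\section*{Appendix C: Weaker Forms of Assumption \ref{as:V}}

This appendix is not used above. It checks that our conclusions do not depend on how the hypothesis of \cite{MK} is read.

{\it Longer disturbance sums}: Suppose the sum in Assumption \ref{as:V} runs to $s+h-2+d$ for an integer $d\ge0$. Let the last sum in the definition of $r_j$ run to $t+M-2+d$. Then \eqref{eq:splice} and \eqref{eq:rec} are unchanged, and the right side of \eqref{eq:step} gains the $d$ terms $\sum_{k=t+M-1}^{t+M-2+d}e_k$. In Appendix B each $e_k$ now has total weight at most $\rho+d$. The bounds on $R^p_T$ in both theorems therefore hold for $\gamma\ge(\rho+d)\og/(1-\eta)$, with a larger additive constant that is still independent of $N$ and $T$. If $d\le M-1$, this level is at most $M\gamma_*$, and hence at most $\gamma_c$ when $M>\rho^2+1$.

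{\it A single horizon}: Suppose only that $V^s_M(x)\le\oa\sigma(x)+\sum_{k=s}^{s+M-1}e_k$ for all $s$ and $x$, as in the introduction of \cite{MK}. Costs are nonnegative, so $V^s_h\le V^s_M$ for $h\le M$. The previous paragraph then applies with $d=M-1$.

{\it The case $0<\oa<\ua$}: The bound in Assumption \ref{as:V} remains true when $\oa$ is raised to $\ua$, which gives $\eta=0$ and $\gamma_*=\og$. For the original constants, \eqref{eq:a} gives $1-a<\ua/\oa$. So $\gamma_c\ge b/(1-a)\ge b\,\oa/\ua\ge\og$, and both guarantees again hold for all $\gamma\ge\gamma_c$.

\end{document}
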